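# CENTRAL LIMIT THEOREM FOR DISCRETELY OBSERVED RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The uniform law of large numbers for continuous random functions is known to survive linear interpolation on dense grids. We determine when the central limit theorem does. The grids of the $n$ curves are assumed to be independent of the curves, dense on average, and of total size at most $\exp(n^{o(1)})$. The theorem then passes to the centred interpolants, for all curves whose norm has a moment of order above two, if and only if an explicit index of the design is bounded in probability. No smoothness is assumed. The proof rests on an inequality that reduces arbitrary Gaussian functions to those of rank one. Independent random samples of observation points never meet the criterion. For samples of $M$ points from a density bounded away from zero and infinity, we characterize the curves in this class for which the theorem survives. We also show that averaging over bins holding a sufficiently large multiple of $\log M$ points restores the theorem for every curve that satisfies it under complete observation, and that this order is sharp.

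**KEY WORDS AND PHRASES:** central limit theorem, functional data, Gaussian comparison, interpolation, observational design.

## 1. INTRODUCTION

Uniform confidence bands for mean functions and covariance surfaces are usually derived from the central limit theorem (CLT) in a space of continuous functions. That theorem concerns whole curves, whereas data consist of finitely many values per curve, interpolated before the analysis. Nagy and Gijbels (2017) showed that interpolation is harmless for the strong law of large numbers. If the grids are independent of the curves and become dense, the law for complete curves implies the law for their interpolants, without any smoothness. This justifies point estimation. To justify inference, one needs the same implication for the CLT.

We show that this implication is false, even for a random function with only two possible values, and we identify the designs for which it is true. The answer is given by one statistic $\kappa_n$ of the observation points. Under the mild design and moment conditions of Section 2, the best rate valid for the stochastic error of all interpolated means is $\kappa_n/\sqrt n$, and the CLT transfers exactly when $\kappa_n$ is bounded in probability. Under one more condition on the curves, the transfer extends to tensor product surfaces. For randomly sampled observation points, where the criterion fails, we determine which curves are affected and how to repair the estimator.

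Earlier uniform CLTs for discretely observed curves work with common grids and regular paths. Degras (2011), Cardot and Josserand (2011), Berger et al. (2023), and Wilk and Holzmann (2026) impose Hölder-type conditions, and Chang and McKeague (2022) assume bounded variation. For random designs, Li and Hsing (2010) obtain uniform rates for pooled smoothers, and Kassi and Patilea (2025) construct bands from Fourier coefficients. Bastian and Kutta (2026) treat partially observed curves by Gaussian approximation under weak regularity. The closest results without smoothness are the laws of large numbers of Nagy et al. (2016) and Nagy and Gijbels (2017). We know of no earlier characterization of the designs that preserve the CLT.

Section 2 fixes the setting, Section 3 states the criterion, and Section 4 applies it to particular designs. All proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARIES

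Write $\|\cdot\|$ for the uniform norm, $\mathcal C=\mathcal C([0,1])$, and $\mathcal M(x,\delta)=\sup_{|s-t|\le\delta}|x(s)-x(t)|$. For $x\in\mathcal C$ put $x^{\otimes d}(t)=x(t_1)\cdots x(t_d)$. The letter $g$, with or without indices, denotes independent standard normal variables. Constants $c,C>0$ may change between occurrences.

Let $X_1,X_2,\dots$ be independent copies of a random element $X$ of $\mathcal C$. In a sample of size $n$, the curve $X_i$ is observed on a finite nonempty grid $\mathcal T_i=\mathcal T_{n,i}\subset[0,1]$. The grids may be random and mutually dependent. Put $\mathcal S=\bigcup_{i\le n}\mathcal T_i$. Let $\nu_i$ be the largest gap in $\mathcal T_i\cup\{0,1\}$, and let $E_{\mathcal T}$ denote expectation given the grids. We use the following conditions:

- independence

  **(A.1)** $(\mathcal T_1,\dots,\mathcal T_n)$ is independent of $(X_1,\dots,X_n)$;

- density on average

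  **(A.2)** $\bar\nu_n=n^{-1}\sum_i\nu_i\to0$ in probability;

- moderate size

  **(A.3)** $\log|\mathcal S|=o_P(n^\varepsilon)$ for every $\varepsilon>0$.

The last condition allows any polynomial number of points per curve.

Let $L_ix$ be the piecewise linear interpolant of $x$ on $\mathcal T_i$, constant before the first and after the last point. Its tensor power $L_i^{\otimes d}$ is multilinear interpolation. The surface $T=E[X^{\otimes d}]$ is estimated from complete and from discrete data by

$$T_n=\frac1n\sum_{i=1}^nX_i^{\otimes d},\qquad \tilde T_n=\frac1n\sum_{i=1}^n(L_iX_i)^{\otimes d}.$$

With $\bar T_n=E_{\mathcal T}\tilde T_n=n^{-1}\sum_iL_i^{\otimes d}T$, the normalized stochastic errors are

$$Z_n=\sqrt n\,(T_n-T),\qquad \tilde Z_n=\sqrt n\,(\tilde T_n-\bar T_n).$$

The remaining bias depends on $X$ only through $T$, and satisfies

$$\|\bar T_n-T\|\le\frac1n\sum_{i=1}^n\mathcal M(T,\sqrt d\,\nu_i).\tag{1}$$

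We say that $X^{\otimes d}$ *satisfies the CLT* if $Z_n$ converges in law in $\mathcal C([0,1]^d)$. A random function $Y$ is *pregaussian* if some centred Gaussian element $G_Y$ of $\mathcal C$ has covariance $E[Y(s)Y(t)]$.

**Definition.** We write $X\in\mathcal L_d$ if $X^{\otimes d}$ satisfies the CLT, $E\|X\|^q<\infty$ for some $q>2d$, and $\|X\|^{d-1}X$ is pregaussian.

For $d=1$ the last requirement follows from the first. For general $d$ it holds, by domination of covariances, if $X$ is Gaussian, or bounded and pregaussian.

## 3. CLT FOR TENSORS OF DISCRETELY OBSERVED FUNCTIONS

Given the grids, attach independent fair signs $\eta(u)$ to the points $u\in\mathcal S$. A point shared by several grids receives only one sign.

**Definition.** The *asynchrony index* of the design is

$$\kappa_n=E_{\mathcal T}\Big\|\frac1{\sqrt n}\sum_{i=1}^ng_i\,L_i\eta\Big\|.$$

The index depends only on the observation points and can be evaluated by simulation. For a common grid of any size it equals $\sqrt{2/\pi}$. In general $\kappa_n\ge(2\pi)^{-1/2}$, because $(L_i\eta(t))^2$ is at most $1$ and has conditional mean at least $1/2$.

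The following theorem is the main result.

**Theorem 1.** *Under (A.1)–(A.3) the following statements are equivalent:*

*(i) $\kappa_n=O_P(1)$;*

*(ii) $\|\tilde Z_n-Z_n\|\to0$ in probability for every $d$ and every $X\in\mathcal L_d$;*

*(iii) for $d=1$, $\tilde Z_n$ converges in law for every $X\in\mathcal L_1$;*

*(iv) for $d=1$, $\|\tilde Z_n\|=O_P(1)$ for every $X=gf$ with $f\in\mathcal C$.*

*Whether or not these statements hold,*

$$\|\tilde Z_n-Z_n\|=o_P(\kappa_n)\quad\text{for every }d\text{ and every }X\in\mathcal L_d.\tag{2}$$

*Conversely, if $b_n>0$ are functions of the grids and $\|\tilde Z_n\|=O_P(b_n)$ for $d=1$ and every $X=gf$, then $\kappa_n=O_P(b_n)$.*

Under (i), procedures based on the limit law of $Z_n$ thus remain valid for interpolated data whenever the bias (1) is $o_P(n^{-1/2})$. If this holds for $d=1,2$ and $X\in\mathcal L_1\cap\mathcal L_2$, the empirical covariance surfaces of the complete and the interpolated curves differ uniformly by $o_P(n^{-1/2})$.

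The substance of Theorem 1 is that curves of rank one are already the worst case. This comes from a finite-sample inequality.

**Theorem 2.** *There is a universal constant $C$ such that, for any fixed grids and independent copies $G_i$ of any centred Gaussian element $G$ of $\mathcal C$,*

$$E\Big\|\frac1{\sqrt n}\sum_{i=1}^nL_iG_i\Big\|\le C\,\kappa_n\,E\|G\|.$$

By the definition of $\kappa_n$, the bound is attained up to a universal factor by some $G=gf$, for every design.

## 4. APPLICATIONS TO PARTICULAR DESIGNS

### 4.1. Shared grids and missing values

**Theorem 3.**

*(i) If the sample splits into groups of proportions $p_l$, each with a common grid, then $\kappa_n\le\sum_l\sqrt{p_l}$. If group $l$ uses the grid $\{j2^{-l}:0\le j\le2^l\}$, then also $\kappa_n\ge c\sum_l\sqrt{p_l}$.*

*(ii) Let the grids be obtained from $\{j/M:0\le j\le M\}$ by deleting interior points with probability $q_n\le1/2$, independently across points and curves. Let $M=M_n\to\infty$ and $\log M=o(n^\varepsilon)$ for every $\varepsilon>0$. Then, with probability tending to one, $\kappa_n$ lies between two constant multiples of $1+\sqrt{q_n\log M}$.*

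*(iii) If the grids are pairwise disjoint and (A.2) holds, then $\kappa_n\to\infty$ in probability.*

Thus a common grid tolerates a missing fraction $O(1/\log M)$, and no more. Observing the $i$th curve at $\lfloor i^{3/2}\rfloor$ independent uniform points, as in the simulation of Nagy and Gijbels (2017), does not preserve the CLT for all curves. Observing it on the dyadic grid of level $\lceil\frac32\log_2i\rceil$ does, although the numbers of points are comparable.

### 4.2. Random samples of observation points

From now on $d=1$. In a *random-sample design* the grids are independent of each other and of the curves. Each consists of $M=M_n\to\infty$ independent points with density $\rho\ge\rho_0>0$. The design is *regular* if also $\rho\le\rho_1<\infty$ and $\log M=o(n^\varepsilon)$ for every $\varepsilon>0$.

For $1\le k<M$ let $I_k=[(k-1)/M,(k+1)/M]$ and

$$\sigma_k^2=E\Big[\min_{\ell\text{ affine}}\frac M2\int_{I_k}(X-EX-\ell)^2\Big].$$

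Arrange these numbers as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, and put

$$\gamma_M=\max_k\sigma_{(k)}\sqrt{\log(k+1)}.$$

**Theorem 4.** *For a regular random-sample design and $X\in\mathcal L_1$,*

$$c\gamma_M-o_P(1)\le\|\tilde Z_n-Z_n\|\le C\gamma_M+o_P(1),$$

*where $c,C$ depend only on $\rho_0,\rho_1$. The sequence $\tilde Z_n$ converges in law if and only if $\gamma_{M_n}\to0$. If $X=\pm f$ with equal probabilities, where*

$$f(t)=\sum_{j\ge1}j^{-2}\cos\big(2\pi2^{2^j}t\big),\tag{3}$$

*then $\sqrt n\,\|\tilde T_n-T\|\to\infty$ in probability.*

The condition holds if $\sup_{|s-t|\le\delta}\operatorname{Var}(X(s)-X(t))=o(1/\log(1/\delta))$, so failure under these designs requires very rough curves. In example (3) there is no bias, and the CLT for complete data is that of coin tossing. Nevertheless, every band of width $O_P(n^{-1/2})$ around $\tilde T_n$ has coverage tending to zero.

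### 4.3. Other reconstructions

Divide $[0,1]$ into $N=N_n$ equal bins. Assign to the midpoint of each occupied bin the average of the values of $x$ observed in that bin. Let $R_ix$ be the linear interpolant of these averages for the grid $\mathcal T_i$, and put $\hat Z_n=n^{-1/2}\sum_iR_i(X_i-EX)$.

**Theorem 5.** *Consider a random-sample design, and let $N\to\infty$.*

*(i) If $\rho_0M\ge24N\log N$, then $\|\hat Z_n-Z_n\|\to0$ in probability for every $X$ that satisfies the CLT.*

*(ii) If the design is regular and $N\le M=o(N\log N)$, then $\|\hat Z_n\|$ is not bounded in probability for some $X=gf$.*

Part (i) needs no additional moment and no upper bound on $M$. It allows bins of width of order $(\log M)/M$, which is the order of the largest gap of a uniform sample.

The repair uses the randomness of the design. For fixed disjoint grids, no reconstruction obeying an error bound of the kind assumed by Nagy and Gijbels (2017) can succeed.

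**Theorem 6.** *For each $n$ let the grids be non-random and pairwise disjoint. Let $R_i=R_{n,i}$ be any maps into $\mathcal C$, linear or not, that use only the values on $\mathcal T_i$. Suppose that, for a constant $D$,*

$$\|R_ix-x\|\le D\,\mathcal M(x,\delta_{n,i})\quad\text{for all }x\in\mathcal C,\qquad \frac1n\sum_i\delta_{n,i}\to0.$$

*Then, for all $f$ outside a meagre subset of $\mathcal C$ and $X=\pm f$ with equal probabilities, $n^{-1/2}\sum_i(R_iX_i-E[R_iX_i])$ is not bounded in probability.*

## APPENDIX: PROOFS OF THE THEORETICAL RESULTS

We use the following facts (Ledoux and Talagrand, 2011, Chapters 3, 9, 11 and 12). Here $\Gamma,\Gamma'$ are centred Gaussian processes on a finite set, and $\sup_tE\Gamma(t)^2\le\tau^2$.

**(G.1)** *Sudakov–Fernique inequality.* If $E(\Gamma(s)-\Gamma(t))^2\le E(\Gamma'(s)-\Gamma'(t))^2$ for all $s,t$, then $E\max\Gamma\le E\max\Gamma'$. If the variances are also dominated, adjoining an index at which both processes vanish gives $E\|\Gamma\|\le2E\|\Gamma'\|$.

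**(G.2)** *Dudley's bound.* If the index set lies in $[0,1]^d$ and $E(\Gamma(s)-\Gamma(t))^2\le B|s-t|$, then $E\|\Gamma\|\le C_{B,d}\,\tau\sqrt{\log(e+1/\tau)}$.

**(G.3)** *Concentration.* $P\big(\big|\|\Gamma\|-E\|\Gamma\|\big|>x\big)\le2e^{-x^2/(2\tau^2)}$.

**(G.4)** *Domination of covariances.* If $Y$ is pregaussian and $\zeta$ is a random variable with $|\zeta|\le a$, then $\zeta Y$ is pregaussian, and $E\|HG_{\zeta Y}\|\le aE\|HG_Y\|$ for every bounded operator $H$ on $\mathcal C$.

**(G.5)** *Representation theorem* (Talagrand, 1987, Theorem 2). There is a centred Gaussian sequence $(\xi_k)_{k\ge1}$, not necessarily independent, with $E\xi_k^2\le C(E\|\Gamma\|)^2/\log(k+1)$, such that $\Gamma(u)=\sum_k\alpha_k(u)\xi_k$ in $L^2$. The coefficients are non-random, $\alpha_k(u)\ge0$, and $\sum_k\alpha_k(u)\le1$.

### Auxiliary results needed for proving Theorems 1 and 2

For an array $F=(F_i(t))$, with $i\le n$ and $t$ in a finite set $\mathcal S$, put

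$$W(F)=E\Big\|n^{-1/2}\sum_ig_iF_i\Big\|.$$

Suppose that $\varphi(0,0)=0$ and that $\varphi$ is $\lambda$-Lipschitz on a set containing the origin and all pairs $(F_i(t),F_i'(t))$. Comparison with $\lambda n^{-1/2}\sum_i(g_iF_i+g_i'F_i')$ in (G.1) gives

$$W(\varphi(F,F'))\le2\lambda\,\big(W(F)+W(F')\big).\tag{4}$$

A family of operators $A=(A_i)_{i\le n}$ on $\mathbb R^{\mathcal S}$ is a *one-point rule* if $A_ix(t)=w_i(t)\,x(\pi_i(t))$ for some weights $w_i(t)\ge0$ and maps $\pi_i:\mathcal S\to\mathcal S$. We write $Af$ for the array $(A_if(t))$.

**Lemma 1.** *For a one-point rule $A$ and independent copies $G_i$ of a centred Gaussian vector $G$ in $\mathbb R^{\mathcal S}$,*

$$E\Big\|n^{-1/2}\sum_iA_iG_i\Big\|\le C\,E\|G\|\;E_\eta W(A\eta).$$

The proof encodes the indices in (G.5) by signs. The use of codes to reduce many labels to two is borrowed from classification (Dietterich and Bakiri, 1995). The main point is Step 3, which combines all scales without a loss in their number.

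*Proof.* For a centred Gaussian vector $Y$ put $\Phi(Y)=E\|n^{-1/2}\sum_iA_iY_i\|$, where the $Y_i$ are independent copies of $Y$. Put

$$K=\max_{\|f\|\le1}\Phi(gf)=\max_{\|f\|\le1}W(Af).$$

The functional $\Phi$ is a seminorm on any space of jointly Gaussian vectors. Write $Y\preceq Y'$ if

$$E(aY(u)+bY(v))^2\le E(aY'(u)+bY'(v))^2\quad\text{for all }a,b\in\mathbb R,\ u,v\in\mathcal S.$$

Each $A_ix(t)$ involves a single coordinate of $x$. Hence the first part of (G.1), applied on the index set $\mathcal S\times\{\pm1\}$, shows that

$$Y\preceq Y'\ \Longrightarrow\ \Phi(Y)\le\Phi(Y').\tag{5}$$

The relation $\preceq$ is preserved when the same independent Gaussian vector is added to both sides.

*Step 1: reduction to labels.* Assume $E\|G\|=1$ and apply (G.5). Put $\xi_0=0$ and $\alpha_0=1-\sum_{k\ge1}\alpha_k$. Choosing labels $k(u)$ at random with probabilities $\alpha_k(u)$ represents $G$ as an average of vectors

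$$G'(u)=\xi_{k(u)}.$$

By convexity it suffices to bound $\Phi(G')$ for each fixed labelling.

*Step 2: coding.* For $l\ge0$ let

$$B_l=\{k:2^{2^l}\le k+1<2^{2^{l+1}}\},\qquad U_l=\{u:k(u)\in B_l\},\qquad r_l=2^{l+5}.$$

There are vectors $z_k\in\{\pm1\}^{r_l}$, $k\in B_l$, with $|\langle z_k,z_{k'}\rangle|\le r_l/2$ for $k\ne k'$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $|B_l|^2e^{-r_l/8}<1$.

Let $h_{l,j}(u)$ be the $j$th coordinate of $z_{k(u)}$ for $u\in U_l$, and zero for other $u$. Define

$$Y^{l}=\frac1{r_l}\sum_{j\le r_l}g_{l,j}h_{l,j},\qquad Y=\sum_{l=0}^{l^*}Y^l,$$

where $l^*$ is such that $U_l$ is empty for $l>l^*$.

For $u\in U_l$ we have $EY(u)^2=1/r_l\ge cEG'(u)^2$. Points with equal labels have equal values under both $Y$ and $G'$. For different labels,

$$E(aY(u)+bY(v))^2\ge\tfrac12\big(a^2EY(u)^2+b^2EY(v)^2\big).$$

Thus $G'\preceq CY$, and $\Phi(G')\le C\Phi(Y)$.

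*Step 3: halving and merging.* We claim that for each $l=l^*,\dots,0$ there are functions $f_1,\dots,f_{r_l}$, bounded by $1$ and vanishing outside $\bigcup_{m\ge l}U_m$, such that

$$\Phi(Y)\le\Phi\Big(\sum_{m<l}Y^m+\frac1{r_l}\sum_{j\le r_l}g_jf_j\Big)+2K\sum_{m=l}^{l^*-1}r_m^{-1/2}.\tag{6}$$

For $l=l^*$ take $f_j=h_{l^*,j}$. Suppose that (6) holds for some $l\ge1$, and put $r=r_{l-1}=r_l/2$.

The argument of $\Phi$ on the right of (6) is the average of two vectors, each of which keeps one half of the terms $g_jf_j$, with coefficient $1/r$. By convexity, one of the two has at least as large a value of $\Phi$. Relabel its functions as $f_1,\dots,f_r$.

With $U=U_{l-1}$, we next have

$$Y^{l-1}+\frac1r\sum_{j\le r}g_jf_j\ \preceq\ \frac1r\sum_{j\le r}g_j(h_{l-1,j}+f_j)+\frac{g'1_U+g''1_{U^c}}{\sqrt r}.\tag{7}$$

If $u,v$ both lie in $U$, or both outside it, the left side has the same covariance on $\{u,v\}$ as the first term on the right. If exactly one of them lies in $U$, the variance of the linear combination on the left is at most $(a^2+b^2)/r$. This is the variance supplied by the last term on the right. So (7) holds.

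Add $\sum_{m<l-1}Y^m$ to both sides of (7), apply (5), and remove the last term by the triangle inequality at a cost of at most $2K/\sqrt r$. The functions $h_{l-1,j}+f_j$ are bounded by $1$, because the summands have disjoint supports. This proves (6) for $l-1$.

At $l=0$ we obtain $\Phi(Y)\le K+2K\sum_mr_m^{-1/2}\le3K$.

*Step 4: random signs.* By convexity $K=W(Af)$ for some $f$ with values $\pm1$. For every $\eta$,

$$Af=\varphi(A\eta,A(\eta f)),\qquad\varphi(y,z)=\tfrac12(|y+z|-|y-z|).$$

Since $\eta f$ has the law of $\eta$, averaging (4) gives $K\le CE_\eta W(A\eta)$. ∎

The next lemma is Lindeberg's method with a smooth maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma 2.** *Let $V_1,\dots,V_n$ be independent centred vectors in $\mathbb R^k$ with $E\|V_i\|^p\le B$, where $2<p\le3$. Let $\Gamma$ be centred Gaussian with the covariance of $V=n^{-1/2}\sum_iV_i$. For every $1$-Lipschitz function $\varphi$,*

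$$|E\varphi(\|V\|)-E\varphi(\|\Gamma\|)|\le C(1+B)\,n^{1/p-1/2}\log^{3/2}(3k).$$

*Proof.* Put $\beta=n^{1/2-1/p}$. Replace $\|z\|$ by $\beta^{-1}\log\sum_j(e^{\beta z_j}+e^{-\beta z_j})$, and mollify $\varphi$ at scale $1/\beta$. The composition changes by at most $C\log(3k)/\beta$. Its $m$th derivative in a direction $y$ is at most $C\beta^{m-1}\|y\|^m$ in absolute value, for $1\le m\le3$. Its second-order Taylor remainder is therefore at most $C\beta^{p-1}\|y\|^p$.

Replace the $V_i$ one at a time by independent Gaussian vectors with the same covariances. The norms of these vectors have $p$th moments at most $CB\log^{3/2}(3k)$. The terms of order at most two cancel in expectation. The total error is at most $CB\beta^{p-1}n^{1-p/2}\log^{3/2}(3k)$, and $\beta^{p-1}n^{1-p/2}=1/\beta$. ∎

**Lemma 3.** *Let $R_i:\mathbb R^{\mathcal T_i}\to\mathcal C$ be linear maps and $b_n$ positive numbers, all determined by the grids. Put $V_n(f)=b_n^{-1}\|n^{-1/2}\sum_ig_iR_if\|$. If $V_n(f)=O_P(1)$ for every $f\in\mathcal C$, then $V_n(\eta)=O_P(1)$.*

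*Proof.* Fix $\varepsilon>0$. The sets $\{f:\sup_nP(V_n(f)>a)\le\varepsilon\}$, $a\in\mathbb N$, are closed and cover $\mathcal C$. By Baire's theorem one of them contains a ball. As $V_n$ is a seminorm, there is $a'$ with $P(V_n(f)>a')\le2\varepsilon$ for all $n$ and all $\|f\|\le1$.

Let $O$ be an independent stationary Ornstein–Uhlenbeck process, and let $f_k(t)$ be $kO(kt)$ truncated to $[-1,1]$. As $k\to\infty$, the finite-dimensional laws of $f_k$ tend to those of independent signs. Hence $V_n(f_k)$ tends in law to $V_n(\eta)$, and $P(V_n(\eta)>a')\le2\varepsilon$. ∎

### Proof of Theorem 2

Every linear combination of interpolants attains its norm on $\mathcal S$. For given $i$ and $t\in\mathcal S$ write

$$L_ix(t)=(1-\theta)x(a)+\theta x(b),\qquad0\le\theta\le\tfrac12,$$

with $a,b\in\mathcal T_i$, and with $a=b$ exactly when $\theta=0$. For $U\subset\mathcal S$ define the one-point rules

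$$Q_ix(t)=(1-2\theta)x(a),\qquad P_i^Ux(t)=\theta x(a)1_{\{a\in U,\,b\notin U\}}+\theta x(b)1_{\{b\in U,\,a\notin U\}}.$$

If $U$ is a uniformly random subset of $\mathcal S$, then

$$L_i=Q_i+4E_UP_i^U.\tag{8}$$

Put $\psi(y)=\min\{1,(1-y)/y\}$ on $[0,1]$, with $\psi(0)=1$. Checking the four positions of $a,b$ relative to $U$ gives

$$P_i^U\eta=\psi(L_i1_U)\,L_i(\eta1_U).$$

The map $(y,z)\mapsto\psi(y)z$ is Lipschitz on $[0,1]\times[-1,1]$. Moreover, $1_U=(1+\eta')/2$ and $\eta1_U=(\eta+\eta\eta')/2$, where $\eta'$ is an independent copy of $\eta$. Thus (4) gives

$$E_{U,\eta}W(P^U\eta)\le C(1+\kappa_n)\le C\kappa_n.$$

By (8), also $E_\eta W(Q\eta)\le C\kappa_n$. Now apply Lemma 1 to $Q$ and to each $P^U$, and combine the bounds by (8). ∎

### Proof of Theorem 1

*Proof of (2).* Let $J=J_m$ be linear interpolation on $\{0,1/m,\dots,1\}$. Both $Z_n$ and $\tilde Z_n$ are linear in the surfaces $X_i^{\otimes d}$. Write $Z_n[V]$ and $\tilde Z_n[V]$ for the same centred sums formed from another surface $V$. With $V'=(JX)^{\otimes d}$ and $V''=X^{\otimes d}-V'$,

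$$\tilde Z_n-Z_n=\big(\tilde Z_n[V']-Z_n[V']\big)+\tilde Z_n[V'']-(I-J^{\otimes d})Z_n.\tag{9}$$

By tightness of $Z_n$, the last term tends to zero in probability as $m\to\infty$, uniformly in $n$.

The other two terms are piecewise multilinear, so their norms are maxima over at most $(|\mathcal S|+m+1)^d$ points. Fix $m$ and condition on the grids. By (A.3) and Lemma 2 with $p=\min\{3,q/d\}$, their expected norms differ by $o_P(1)$ from those of the Gaussian processes with the same conditional covariances.

The surface $L_i^{\otimes d}V'-V'$ is bounded by $C_{m,d}\|X\|^d\nu_i$ and has Lipschitz constant at most $C_{m,d}\|X\|^d$. The Gaussian counterpart of the first term of (9) therefore has variances $O(\bar\nu_n)$ and satisfies the hypothesis of (G.2). By (A.2), the first term is $o_P(1)$.

By telescoping, $V''$ is a sum of $d$ products $V=V_1\otimes\dots\otimes V_d$. In each, one factor is $X-JX$ and the others are $X$ or $JX$. Put $Y_l=V_l\prod_{j\ne l}\|V_j\|$. Then

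$$|L_i^{\otimes d}V(s)-L_i^{\otimes d}V(t)|\le\sum_l|L_iY_l(s_l)-L_iY_l(t_l)|,\qquad|L_i^{\otimes d}V(t)|\le|L_iY_1(t_1)|.$$

Apply (G.1) with $\Gamma'(t)=\sqrt d\sum_l\Gamma_l(t_l)$, where the $\Gamma_l$ are independent and $\Gamma_l$ is the normalized sum of interpolated copies of $G_{Y_l}$. Together with Lemma 2 and Theorem 2, this gives

$$E_{\mathcal T}\|\tilde Z_n[V]\|\le C_d\,\kappa_n\sum_lE\|G_{Y_l}\|+o_P(1).$$

It remains to check that each $Y_l$ is pregaussian, with $E\|G_{Y_l}\|\to0$ as $m\to\infty$. Put $X^\circ=\|X\|^{d-1}X$. If $V_l=X-JX$, then $Y_l=\zeta(I-J)X^\circ$ with $0\le\zeta\le1$, and (G.4) gives

$$E\|G_{Y_l}\|\le E\|(I-J_m)G_{X^\circ}\|\to0.$$

Otherwise $Y_l$ is $\zeta X^\circ$ or $\zeta JX^\circ$, where $0\le\zeta\le2$ and $\zeta\to0$ pointwise as $m\to\infty$. For any $m'$, (G.4) gives

$$E\|G_{Y_l}\|\le E\|J_{m'}G_{\zeta X^\circ}\|+2E\|(I-J_{m'})G_{X^\circ}\|.$$

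The first summand involves finitely many Gaussian variables, whose variances vanish as $m\to\infty$ by dominated convergence. The second vanishes as $m'\to\infty$.

Divide (9) by $\kappa_n\ge(2\pi)^{-1/2}$, use Markov's inequality conditionally, and let first $n$ and then $m$ tend to infinity. This proves (2).

*The converse assertion.* By Lemma 3, the variable $\Xi_n=\|n^{-1/2}\sum_ig_iL_i\eta\|$ is $O_P(b_n)$. The Khintchine–Kahane inequalities, applied first in $(g_i)$ and then in $\eta$, give $E_{\mathcal T}\Xi_n^2\le C\kappa_n^2$. By the Paley–Zygmund inequality, $\Xi_n\ge\kappa_n/2$ with conditional probability at least $c$. Hence $\kappa_n=O_P(b_n)$.

*The equivalences.* Statement (i) implies (ii) by (2). Clearly (ii) implies (iii), and (iii) implies (iv). Finally, (iv) implies (i) by the converse assertion with $b_n=1$. ∎

### Proof of Theorem 3

By Theorem 2, $\kappa_n\ge cW(Lf)$ for every $f:\mathcal S\to[-1,1]$.

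(i) The upper bound is the triangle inequality over the groups. For the lower bound fix $r\in\{0,1,2\}$, and set $f=1$ at the endpoints of one dyadic cell of level $r$. In the interior of each chosen cell of level $l$, choose two disjoint closed cells of level $l+3$. Set $f=1$ at the endpoints of one and $f=-1$ at those of the other. Continue through all levels in use, and set $f=0$ at the remaining points.

As $t$ varies, the interpolants of $f$ at the levels $l\equiv r\pmod3$ realize every sign pattern, up to a global sign. By Jensen's inequality the other groups may be dropped, so $W(Lf)\ge\sqrt{2/\pi}\sum_{l\equiv r}\sqrt{p_l}$. Take the best $r$.

(ii) At $t\in\mathcal S$, the difference $|L_i\eta(t)-\eta(t)|$ is at most $2$, and vanishes unless $t$ was deleted from $\mathcal T_i$. By Hoeffding's inequality, with probability tending to one every point is deleted from at most a fraction $q_n+n^{-1/3}$ of the grids. The Gaussian maximal inequality gives the upper bound.

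For the lower bound we may assume $q_n\log M\ge1$. Let $f(j/M)$ be $1$ for even $j$ and $0$ for odd $j$, and take distinct even interior points $s,t$. With probability at least $q_n/8$, the point $s$ is deleted while $t$ and both neighbours of $s$ are kept. In that case $L_if(t)-L_if(s)=1$. By Hoeffding's inequality, with probability tending to one this happens for at least $nq_n/16$ curves, for every pair $s,t$. Sudakov's minoration gives $W(Lf)\ge c\sqrt{q_n\log M}$.

(iii) Fix $m$. Choose $h_0,\dots,h_{m-1}$ in the unit ball of $\mathcal C$ such that $(h_l(t))_l$ runs through $\{\pm1\}^m$ as $t$ runs through a finite set $F$. Since the grids are disjoint, we may put $f=h_{i\bmod m}$ on $\mathcal T_i$. By (A.2), the conditional covariance of $n^{-1/2}\sum_ig_iL_if$ on $F$ tends in probability to that of $m^{-1/2}\sum_lg_lh_l$. The latter process has expected maximum $\sqrt{2m/\pi}$, and $m$ is arbitrary. ∎

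### Proof of Theorem 4

We may assume $EX=0$. Write $L$ for interpolation on a generic grid, $\nu$ for its largest gap, and $\Delta=LX-X$.

For a finite sequence $a$ put $[a]=\max_k|a|_{(k)}\sqrt{\log(k+1)}$. This is equivalent, up to universal factors, to the norm $E\max_k|a_kg_k|$. Also, $E\max_k|Y_k|\le C[a]$ whenever $P(|Y_k|>x)\le2e^{-x^2/(2a_k^2)}$ for all $k$ and $x>0$ (van Handel, 2017, Lemmas 2.3 and 2.4).

*Gaussian reduction.* With probability tending to one, no grid has two points within $(nM)^{-2}$ of each other. The Lipschitz constant of $\tilde Z_n$ is then $O_P(n^{5/2}M^2)$. As $Z_n$ is tight, restricting $\tilde Z_n-Z_n$ to the multiples of $(nM)^{-3}$ changes its norm by $o_P(1)$.

Let $\Gamma$ be the centred Gaussian process on this finite set with the covariance of $\Delta$, and put $e_n=E\|\Gamma\|$. Its variances are at most $E\mathcal M(X,\nu)^2\to0$. Hence (G.3) and Lemma 2, with $\varphi(x)=|x-e_n|$, give

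$$\|\tilde Z_n-Z_n\|=e_n+o_P(1).$$

Let $\ell_k$ be the least squares line of $X$ on $I_k$, and let $\beta_k$ be the root mean square of $X-\ell_k$ there. Then $\sigma_k^2=E\beta_k^2$ and $\max_k\sigma_k\to0$.

*Upper bound.* Put $\bar Lx=E[Lx]$. The processes $(L-\bar L)X$ and $(\bar L-I)X$ are uncorrelated, and $E\|(\bar L-I)G_X\|\to0$. It suffices to bound the Gaussian counterpart $\Gamma_1$ of $(L-\bar L)X$. For $t\in I_k$,

$$E\Gamma_1(t)^2=E\operatorname{Var}(LX(t)\mid X)\le E(LX(t)-\ell_k(t))^2.$$

If $t$ has observation points on both sides, then $LX(t)-\ell_k(t)$ is a convex combination of the values of $X-\ell_k$ at the two neighbours of $t$. The expected number of neighbours in $du$ is at most $CMe^{-cM|u-t|}\,du$. Comparing successive lines on the overlaps $I_l\cap I_{l+1}$ shows that the root mean square of $X-\ell_k$ on $I_j$ is at most

$$C(1+|j-k|)\sum_{l=\min(j,k)}^{\max(j,k)}\beta_l.$$

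The event that $t$ lacks a neighbour on one side has probability at most $Ce^{-c\min(k,M-k)}$. On it we use $|LX(t)-\ell_k(t)|\le\mathcal M(X,\nu)+C\mathcal M(X,2/M)$ and Hölder's inequality. Altogether, the standard deviation of $\Gamma_1$ on $I_k$ is at most

$$\tau_k=C\sum_le^{-c|l-k|}\sigma_l+\delta_ne^{-c'\min(k,M-k)},$$

where $\delta_n\to0$ and $c'>0$ may depend on $X$. Thus $\max_k\tau_k\to0$. The triangle inequality for the norm equivalent to $[\cdot]$, applied to the shifts of $(\sigma_k)$, gives $[\tau]\le C\gamma_M+o(1)$.

Let $D_t$ be the distance from $t$ to the grid. Then

$$|LX(s)-LX(t)|\le2\|X\|\min\{1,|s-t|/D_t\},\qquad P(D_t\le x)\le2\rho_1Mx.$$

It follows that $E(\Gamma_1(s)-\Gamma_1(t))^2\le CM|s-t|\,E\|X\|^2$. After rescaling, (G.2) shows that $E\sup_{I_k}|\Gamma_1|\to0$ uniformly in $k$. Applying (G.3) on each $I_k$ now gives $E\|\Gamma_1\|\le C[\tau]+o(1)$. Hence $e_n\le C\gamma_M+o(1)$.

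*Lower bound.* Let $3\le k\le M-2$, $t_k=(k-1)/M$, and $H_j=[(j-1)/M,j/M]$. Consider the event that each of $H_{k-2}$, $I_k$ and $H_{k+2}$ contains exactly one observation point, while $H_{k-1}$ contains none. For large $M$ it has probability at least $c$. Call the first two of these points $a$ and $b$.

Condition on this event, on $X$, and on all points other than $b$. Then $b$ has density at least $cM$ on $I_k$. For every constant $z$ there is an affine function $\ell$, not depending on $b$, with

$$LX(t_k)-z=\frac{t_k-a}{b-a}\,\big(X(b)-\ell(b)\big).$$

The ratio is at least $1/4$, so the conditional variance of $\Delta(t_k)$ is at least $c\beta_k^2$. If $|j-k|\ge4$, then $\Delta(t_j)$ does not depend on $b$. For such $j,k$ in $\{3,\dots,M-2\}$, symmetry therefore gives

$$E\Gamma(t_k)^2\ge c\sigma_k^2,\qquad E(\Gamma(t_k)-\Gamma(t_j))^2\ge c(\sigma_k^2+\sigma_j^2).$$

Apply (G.1) in each residue class modulo $4$. The three omitted indices contribute $o(1)$, so $e_n\ge c\gamma_M-o(1)$.

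*The criterion.* Sufficiency is now clear. If $\tilde Z_n$ converges in law, then $\tilde Z_n-Z_n$ is tight. It also tends to zero pointwise in $L^2$, so it tends to zero in probability. Hence $\gamma_{M_n}\to0$.

*The example.* Let $j$ be the least index with $2^{2^j}\ge M^2$. The mean of $(f-\ell_k)(t)\cos(2\pi2^{2^j}t)$ over $I_k$ is $1/(2j^2)+O(1/M)$, uniformly in $k$. Indeed, all other terms oscillate with frequency at least $M^2/2$, and $\ell_k$ is bounded on $I_k$ by a constant. Hence $\sigma_k\ge c(\log\log M)^{-2}$ for all $k$, and $\gamma_M\to\infty$. Since $\bar T_n=T=0$, the claim follows. ∎

### Proof of Theorem 5

(i) Assume $EX=0$, and put

$$H_n=\max_{i\le n}\frac{\|X_i\|}{\sqrt n},\qquad V_n^2=\sup_{|s-t|\le1/N}\frac1n\sum_i(X_i(s)-X_i(t))^2.$$

The CLT implies that $x^2P(\|X\|>x)\to0$ as $x\to\infty$, and that $(\|Z_n\|)$ is uniformly integrable (Ledoux and Talagrand, 2011, Section 10.1). The first fact gives $H_n\to0$ in probability. Khintchine's inequality, symmetrization, tightness and the second fact give $EV_n\le CE\mathcal M(Z_n,1/N)\to0$.

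Let $\bar Rx$ interpolate, at the bin midpoints, the $\rho$-weighted means of $x$ over the bins. Then $\|\bar RZ_n-Z_n\|\le\mathcal M(Z_n,2/N)\to0$ in probability. It remains to bound $n^{-1/2}\sum_i(R_i-\bar R)X_i$ at the $N$ midpoints.

Call a grid *bad* if some bin contains fewer than $12\log N$ of its points. By Chernoff's bound this has probability at most $N^{-2}$. Given the grids, the summands are independent and centred, with variances at most $4\sup_tEX(t)^2<\infty$. The bad grids thus contribute a maximum whose second moment is $O(1/N)$.

For the other grids, condition on the curves and on the bin of every observation point. Their contribution at a midpoint is a sum of independent centred variables, one for each observation in that bin. These variables are bounded by $H_n/\log N$ and have total variance at most $V_n^2/\log N$. By Bernstein's inequality and a union bound, the conditional expected maximum is at most $C(V_n+H_n)$. This tends to zero in probability.

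(ii) The grids are almost surely disjoint, so the functions $g_iR_i\eta$ are independent and identically distributed. Take two bins, with midpoints $s,t$ and counts $n_s,n_t$. Since $N\le M$, the event $B$ that both are occupied has probability at least $c$. By the Cauchy–Schwarz inequality,

$$E(R_i\eta(s)-R_i\eta(t))^2\ge E[1_B/n_s]\ge P(B)^2/En_s\ge cN/M.$$

By Sudakov's minoration, the Gaussian vector on the midpoints with this covariance has expected norm at least $c\sqrt{N\log N/M}\to\infty$. Its variances are at most one. By (G.3) and Lemma 2, $\|n^{-1/2}\sum_ig_iR_i\eta\|\to\infty$ in probability. Lemma 3 completes the proof. ∎

### Proof of Theorem 6

Write $X_i=\epsilon_if$ with independent signs $\epsilon_i$, and put $R_i'f=(R_if-R_i(-f))/2$. The maps $R_i'$ satisfy the same error bound, and the sequence in question is

$$Y_n(f)=n^{-1/2}\sum_i\epsilon_iR_i'f.$$

For $a\in\mathbb N$, let $O_a$ be the interior of the set of $f$ such that $P(\|Y_n(f)\|>a)>1/2$ for some $n$. It suffices to show that every $O_a$ is dense.

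Fix $f_0\in\mathcal C$ and $\delta>0$. Take $h_0,\dots,h_{m-1}$ and $F$ as in the proof of Theorem 3(iii), and put $\Gamma=m^{-1/2}\sum_lg_l(f_0+\delta h_l)$. Since

$$\max_F|\Gamma|\ge\delta m^{-1/2}\sum_l|g_l|-\|f_0\|\,\Big|m^{-1/2}\sum_lg_l\Big|,$$

we can fix $m$ with $P(\max_F|\Gamma|>a)>3/4$.

By disjointness of the grids, there is $f_n\in\mathcal C$ with $\|f_n-f_0\|\le\delta$ that equals $x_i=f_0+\delta h_{i\bmod m}$ on each $\mathcal T_i$. If $\|f-f_n\|<1/n$, then $f$ agrees on $\mathcal T_i$ with $x_i+f-f_n$. Therefore

$$\|R_i'f-x_i\|\le D\,\mathcal M(x_i,\delta_{n,i})+(2D+1)/n.$$

The average of the squared right-hand sides tends to zero. Hence the restriction of $Y_n(f)$ to $F$ converges in law to that of $\Gamma$, uniformly over these $f$. For large $n$ it follows that $f_n\in O_a$. ∎
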